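# The Price of Coverage: A John Theorem for Robust Contextual LP

Claude

*Autonomous unpublished manuscript*

## Abstract

Predict-then-calibrate methods replace a value-at-risk (VaR) objective by the worst case over an uncertainty set. The set contains the cost vector with probability $1-\varepsilon$ and is built without reference to the constraints. We determine the worst-case cost of this replacement by proving a version of John's ellipsoid theorem for an arbitrary probability measure on $\mathbb R^n$.

For nonnegative costs, one covering ellipsoid has a robust value that is, for all constraints at once, at most $\sqrt{2n-1}$ times the optimal VaR at tail probability $\varepsilon/(2n)$. Both losses are of optimal order among covering sets of every shape. A one-pass algorithm attains this guarantee, up to absolute constants, from $\tilde O(n/\varepsilon)$ i.i.d. samples and without moment assumptions. This sample size is optimal up to logarithms. The learned guarantee holds conditionally on the covariates wherever the conditional residual law is within a small multiple of $\varepsilon/n$, in total variation, of the law used for calibration. For one-sided quantiles of skewed laws, we prove an existence result with a factor of order $n$ and show that this order is necessary.

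## 1 Introduction

In robust contextual linear programming (LP), a decision maker observes covariates and constraints, and minimizes a conditional quantile of an unobserved linear cost. The problem is nonconvex. Sun, Liu and Li (2023) approach it by fitting any predictor, calibrating a box or an ellipsoid on its residuals, and solving the resulting robust LP. Their set does not depend on the constraints, so one calibration serves every downstream problem.

Coverage makes the robust value a safe bound, but says nothing about its distance from the optimal VaR. Our question is how small that distance can be made, for all constraints simultaneously, when nothing is assumed about the distribution.

We contribute the following, where $\varepsilon$ is the allowed miscoverage.

- First, we prove a John theorem for measures. Every law has an ellipsoid of mass at least $1-\varepsilon$ whose width in every direction is controlled by a quantile in that direction. The factor is of order $\sqrt n$ for two-sided quantiles and of order $n$ for one-sided ones. John's theorem is a limiting case.
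- Second, we learn an ellipsoid with the two-sided guarantee from $\tilde O(n/\varepsilon)$ i.i.d. samples. The ellipsoid has order $n^2$ parameters, and uniform convergence would call for $n^2/\varepsilon$ samples.
- Third, we prove matching lower bounds for arbitrary covering sets. They concern the approximation factor, the quantile level and, up to logarithms, the sample size. In the worst case, no richer shape improves on the order attained by an ellipsoid.

We next discuss the related literature.

**Conformal robust optimization.** Johnstone and Cox (2021) and Sun, Liu and Li (2023) establish coverage of calibrated uncertainty sets. Chenreddy and Delage (2024) and Chen, Zhou and Zhu (2026) fit the set to the downstream objective; the latter compare it with an oracle in a parametric family, under regularity conditions. Zhao, Jiang and Qi (2026) bound the cost of robustness through the calibrated radius. Kiyani et al. (2025) show that prediction sets lose nothing when tailored to one decision problem. We know of no earlier distribution-free comparison of one covering set with the VaR optima of all LPs.

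**Guarantees without coverage.** It is well known that a covering ellipsoid for a Gaussian is about $\sqrt n$ times wider than a single chance constraint requires. Bertsimas, Gupta and Kallus (2018), Gupta (2019) and Hu et al. (2026) reduce such conservatism by dropping coverage. Our lower bounds do not apply to those methods.

**Robust ellipsoids.** Our fixed-point equations are M-estimating equations of the kind studied by Maronna (1976), Tyler (1987) and Hettmansperger and Randles (2002). They are related to radial isotropic position (Forster, 2002), which has been used for subspace recovery (Hardt and Moitra, 2013) and centerpoints (Cherapanamjeri, 2024). Dunagan and Vempala (2004) remove outliers in all directions, with bounds that depend on bit complexity. Gao et al. (2025) compute confidence sets that are competitive in volume.

Ohmori (2021) uses the minimum-volume ellipsoid of nearby samples for contextual LP. John's theorem controls such an ellipsoid in a direction where the sample has no outlier. The difficulty is that other directions do have outliers.

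## 2 Problem Setup

Let $c\in\mathbb R^n$ be the cost vector and $z$ the covariates. The feasible set is $X=\{x:Ax=b,\ x\ge0\}$, assumed nonempty. A predictor $\hat f$ has been trained on separate data, and $r=c-\hat f(z)$ is its residual. We fix the confidence level $\alpha=1-\varepsilon$ with $0<\varepsilon\le1/2$, and write
$$Q_\delta(Y)=\mathrm{VaR}_{1-\delta}(Y)=\inf\{v:\mathbb P(Y>v)\le\delta\}.$$

For given $(A,b)$, the VaR problem and its robust approximation have values
$$V_\delta(z)=\inf_{x\in X}Q_\delta(c^\top x\mid z),\qquad \mathrm{OPT}(\mathcal U)=\inf_{x\in X}\ \sup_{c\in\mathcal U}c^\top x .$$
A set is *covering* for a law if it has probability at least $1-\varepsilon$. If $\mathcal U$ is covering for $c\mid z$, then $Q_\varepsilon(c^\top x\mid z)\le\sup_{c\in\mathcal U}c^\top x$ for every $x$. Hence $V_\varepsilon(z)\le \mathrm{OPT}(\mathcal U)$. We seek a reverse inequality, with $\mathcal U$ chosen before $(A,b)$.

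For a positive semidefinite matrix $\Sigma$, define
$$q_\Sigma(a)=\inf\{s\ge0:aa^\top\preceq s\Sigma\},\qquad \mathcal E(\Sigma)=\{a:q_\Sigma(a)\le1\}.$$
Thus $q_\Sigma(a)=a^\top\Sigma^+a$ on the range of $\Sigma$, and $q_\Sigma(a)=\infty$ elsewhere. The ellipsoid $\mathcal E(\Sigma)$ may be degenerate. Its support function is $\sqrt{x^\top\Sigma x}$.

## 3 Robust Contextual LP with John Ellipsoids

The shapes used by Sun, Liu and Li admit no finite comparison with quantiles, even with infinite data. If $r=\pm(1,-1)$, a centered covering box has positive width along $x=(1,1)$, although $r^\top x=0$. For their ellipsoid, let $r_1$ be a random sign, and let $r_2$ be an independent random sign with probability $\delta$ and zero otherwise. A centered covering ellipsoid shaped by the covariance has positive width along $e_2$, although $Q_\delta(|r_2|)=0$.

A better ellipsoid always exists. Put
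$$\kappa(\delta)=\frac{n(\varepsilon-\delta)}{\varepsilon-n\delta},\qquad 0\le\delta<\varepsilon/n .$$

**Theorem 1.** *Let $r$ have any law $\mu$ on $\mathbb R^n$. There is $\Sigma\succeq0$ such that $\mu(\mathcal E(\Sigma))\ge1-\varepsilon$ and*
$$\sqrt{x^\top\Sigma x}\le\sqrt{\kappa(\delta)}\;Q_\delta(|r^\top x|)\qquad\text{for all }x\in\mathbb R^n,\ 0\le\delta<\varepsilon/n .$$

Suppose $c\ge0$, and apply the theorem to the law of $c\mid z$. Since $\kappa(\varepsilon/(2n))=2n-1$, we obtain one covering ellipsoid $\mathcal U(z)$ with
$$V_\varepsilon(z)\le\mathrm{OPT}(\mathcal U(z))\le\sqrt{2n-1}\;V_{\varepsilon/(2n)}(z)\qquad\text{for every }(A,b).\tag{1}$$

Algorithm 1 learns such an ellipsoid. We state it for i.i.d. vectors $a\in\mathbb R^D$. Taking $a=(r,1)$ will let it correct the center as well as the shape. For a failure probability $\beta\in(0,1/2]$ and a sufficiently large absolute constant $C$, set
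$$\ell=\log\frac{D}{\varepsilon\beta},\quad J=\lceil C\ell\rceil,\quad \gamma=\frac1{C\ell^2},\quad N_0=\Big\lceil\frac{160D}{\varepsilon}\Big\rceil,\quad N=\Big\lceil\frac{96D}{\gamma\varepsilon}\Big\rceil .$$

**Algorithm 1: John Uncertainty Quantification**

*Preliminary screening*

1. Take $J$ batches of $N_0$ samples. Let $\Gamma_i$ be the sum of $aa^\top$ over batch $i$.
2. Let $W$ be the set of points that lie in at least $J/2$ of the ellipsoids $\mathcal E(\Gamma_i)$.
3. Take $JN_0$ fresh samples. Let $\Sigma_0$ be the sum of $aa^\top$ over those in $W$.

*Refinement*

4. For $j=0,\dots,2J-1$:
   - Set $\Sigma\leftarrow\Sigma_j/2$.
   - For each of $N$ fresh samples $a$, let $\bar a=\mathrm{clip}_j(a):=a\min\{1,\sqrt{2/q_{\Sigma_j}(a)}\}$. If $q_\Sigma(\bar a)>1$, update $\Sigma\leftarrow\Sigma+\gamma\,\bar a\bar a^\top$.
   - Set $\Sigma_{j+1}\leftarrow\Sigma$.
5. Output $\hat\Sigma=\frac2J\sum_{j=J+1}^{2J}\Sigma_j$.

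Here $\mathrm{clip}_j(a)=0$ if $a=0$ or $q_{\Sigma_j}(a)=\infty$.

Screening yields an ellipsoid that is too wide by at most a polynomial factor. Each refinement round halves the matrix and regrows it where samples are missed. Clipping limits how much outliers can regrow it, so excess width decays geometrically. Because distant points are clipped rather than discarded, coverage lost in one round can be recovered later.

### 3.1 Algorithm Analysis

**Theorem 2.** *Let $a$ have any law $\mu$ on $\mathbb R^D$, and let $\delta=\varepsilon/(10^4D)$. Algorithm 1 uses*
$$T=O\Big(\frac D\varepsilon\log^3\frac{D}{\varepsilon\beta}\Big)$$
*i.i.d. samples and $O(TD^2)$ arithmetic operations. With probability at least $1-\beta$,*
$$\mu(\mathcal E(\hat\Sigma))\ge1-\varepsilon\qquad\text{and}\qquad\sqrt{y^\top\hat\Sigma y}\le15\sqrt D\;Q_\delta(|a^\top y|)\quad\text{for all }y\in\mathbb R^D .$$

The quantiles here are those of the population. An event of probability $\delta$ is expected to occur only polylogarithmically often in the sample, far too seldom for a Vapnik–Chervonenkis argument over all directions. The proof avoids estimating these quantiles.

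For the LP, run the algorithm on $a=(r,1)$ with $\varepsilon/2$ in place of $\varepsilon$, and set
$$\mathcal U(z)=\hat f(z)+\{r:(r,1)\in\mathcal E(\hat\Sigma)\}.$$
When nonempty, this set is an ellipsoid, so the robust problem is a second-order cone program. Let
$$R_\delta(x\mid z)=Q_\delta(c^\top x\mid z)+Q_\delta(-c^\top x\mid z)$$
denote the interquantile range of the cost.

**Corollary 1.** *Let the calibration residuals be i.i.d. with any law $\mu$, and let $\delta=\varepsilon/(10^5(n+1))$. With probability at least $1-\beta$, the following holds for every $z$ with $\mathrm{TV}(P_{r|z},\mu)\le\delta$ and every $(A,b)$. We have $\mathbb P(c\in\mathcal U(z)\mid z)\ge1-\varepsilon$ and*
$$V_\varepsilon(z)\le\mathrm{OPT}(\mathcal U(z))\le\inf_{x\in X}\Big\{Q_\delta(c^\top x\mid z)+8\sqrt{n+1}\,R_\delta(x\mid z)\Big\}.$$
*If $c\ge0$ almost surely given $z$, then also $\mathrm{OPT}(\mathcal U(z))\le8\sqrt{n+1}\,V_\delta(z)$.*

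There are three ways to use these results.

- **Pooled residuals.** With $\beta\le\varepsilon/2$, Theorem 2 gives marginal coverage at least $\alpha$ for every joint law of $(c,z)$. If $r$ is independent of $z$, Corollary 1 applies at every $z$.
- **Local residuals.** Sun, Liu and Li study individual coverage under the condition $\mathrm{TV}(P_{r|z},P_{r|z'})\le L\|z-z'\|^s$. Under it, residuals whose covariates lie within $(\delta/L)^{1/s}$ of $z_0$ are i.i.d. from a law within $\delta$ of $P_{r|z_0}$. Thus $\tilde O(n/\varepsilon)$ such samples give both individual coverage and the approximation guarantee at $z_0$.
- **Linear decision rules.** For features $\phi(z)\in\mathbb R^k$, apply Theorem 2 to $a=(c,1)\otimes\phi(z)$, so that $D=(n+1)k$. For any joint law, the sets $\{c:(c,1)\otimes\phi(z)\in\mathcal E(\hat\Sigma)\}$ have marginal coverage $1-\varepsilon$ on the event of that theorem. Suppose $x(z)$ and $t(z)$ are linear in $\phi(z)$ and $\mathbb P(|c^\top x(z)-t(z)|>w)\le\varepsilon/(10^4D)$. Then the robust cost of $x(z)$ is at most $t(z)+15\sqrt D\,w$ at every $z$.

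### 3.2 The Price of Coverage

The following bounds hold for covering sets of every shape, and already without covariates.

**The quantile level and the constant.**

**Proposition 1.** *Let $u_1,\dots,u_M\in\mathbb R^n$ be unit vectors with $|u_i^\top u_j|\le\rho<1$ for $i\ne j$, and let $\delta>\varepsilon/M$. There is a law on $\{0,u_1,\dots,u_M\}$ such that every covering set $\mathcal U$ satisfies, for some $i$,*
$$\sup_{r\in\mathcal U}r^\top u_i\ge1,\qquad Q_\delta(|r^\top u_i|)\le\rho .$$

The standard basis has $\rho=0$. So no finite factor is possible when $\delta>\varepsilon/n$, even for nonnegative costs.

An equiangular tight frame attains the bound of Welch (1974), namely $\rho^2=\frac{M-n}{n(M-1)}=1/\kappa(\varepsilon/M)$. Whenever such a frame exists, the constant in Theorem 1 is therefore exact in the limit $\delta\downarrow\varepsilon/M$. The regular simplex gives $M=n+1$ in every dimension $n\ge2$.

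**The factor $\sqrt n$ for shortest paths.**

**Proposition 2.** *Let $p$ be prime, $2\le k\le p$, and $\delta\ge2\varepsilon/p^k$. There is a network with $n=p^2+1$ edges and nonnegative random costs with the following property. For every covering set $\mathcal U$, the shortest path LP on some subnetwork has*
$$\mathrm{OPT}(\mathcal U)\ge p-1,\qquad V_\delta\le k-1 .$$
*If all vectors in $\mathcal U$ give the one deterministic edge its true cost, then the robust solution costs $p-1$ with certainty.*

Taking $k$ constant shows that the order $\sqrt n$ in (1) remains necessary when $\varepsilon/(2n)$ is replaced by $\varepsilon$ divided by any fixed polynomial in $n$.

**The sample size.** A guarantee as in Theorem 2, with any finite factor, forces the set to lie in every hyperplane through the origin that carries the law. This alone requires order $n/\varepsilon$ samples.

**Proposition 3.** *Let $n\ge2$. Suppose a procedure maps $T$ i.i.d. samples to a closed set $\mathcal U$. Suppose that for every law $\mu$, with probability at least $1/2$, the set is covering and lies in the linear span of the support of $\mu$. Then $T\ge(n-1)/(8\varepsilon)$.*

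## 4 Extension to One-Sided Quantiles

Theorem 1 uses both tails of $r^\top x$. We can use the upper tail alone if the center is allowed to move.

**Theorem 3.** *Let $r$ have any law $\mu$ on $\mathbb R^n$. There are $o\in\mathbb R^n$ and $\Sigma\succeq0$ such that $\mu(o+\mathcal E(\Sigma))\ge1-\varepsilon$ and*
$$\sqrt{x^\top\Sigma x}\le\kappa(2\delta)\;Q_\delta\big((r-o)^\top x\big)\qquad\text{for all }x\in\mathbb R^n,\ 0\le\delta<\varepsilon/(2n).$$

Geometrically, shrinking the covering ellipsoid by $\kappa(2\delta)$ about its center places it inside
$$\{u:u^\top x\le Q_\delta(r^\top x)\text{ for all }x\},$$
the floating body of $\mu$ (see Nagy, Schütt and Werner, 2019). Take $\mu$ uniform on a convex body, $\delta=0$ and $\varepsilon\to0$. Theorems 1 and 3 then recover the factors of John (1948): $\sqrt n$ for symmetric bodies and $n$ in general.

In John's theorem the factor $n$ comes from the ellipsoidal shape. Here coverage alone forces it.

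**Proposition 4.** *Consider covering sets $\mathcal U$, points $o$ and factors $K\ge0$ that satisfy*
$$\sup_{r\in\mathcal U}(r-o)^\top x\le K\,Q_\delta\big((r-o)^\top x\big)\qquad\text{for all }x.\tag{2}$$

*(a) If $\delta>\varepsilon/(2n)$, there is a law for which no such triple exists.*

*(b) Let $\varepsilon\le1/4$, let $s$ be an integer with $1\le s<n$, and put $k=\lfloor n/(s+1)\rfloor$. If $\delta\ge2\varepsilon/(k\lfloor e^{s/16}\rfloor)$, there is a law for which every such triple has $K\ge k/2$.*

When $\delta$ is a fixed multiple of $\varepsilon/n$, part (b) applies with constant $s$ and gives $K=\Omega(n)$. Huang and Rudelson (2026) find a similar gap between symmetric and general bodies in polytope approximation.

## 5 Conclusion

For nonnegative costs, a covering set chosen before the constraints loses a factor of order $\sqrt n$ in robust value and of order $n$ in tail probability, in the worst case. An ellipsoid attains both orders and can be learned from a nearly linear number of samples.

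Three limitations remain. The constants in Algorithm 1 are large, and we have not tested it numerically. Its conditional guarantee needs the total variation hypothesis of Corollary 1. Finally, Theorem 3 is an existence result, and we do not know whether its one-sided guarantee can be learned from $\tilde O(n/\varepsilon)$ samples.

## Appendix A: Supplementary for Section 3

### A.1 Proof for Theorems 1 and 3

We prove the two theorems together. The radial projections of the uncovered points will play the role of the contact points in John's theorem (see Ball, 1997).

**Step 1: a regularized fixed point.** For an integer $j\ge1$, let $B_j$ be the centered ball of radius $j$. Let $\mu_j$ be the image of $\mu$ under nearest-point projection onto $B_j$. Choose a continuous $\psi_j:[0,\infty)\to[0,1]$ that equals $0$ on $[0,1-1/(2j)]$ and $1$ on $[1,\infty)$.

For $o\in B_j$ and $I/j\preceq\Sigma\preceq(1+16j^2n/\varepsilon)I$, put $\rho=\|\Sigma^{-1/2}(r-o)\|$ and $w=\psi_j(\rho)$. With expectations under $\mu_j$, define
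$$\Sigma'=\frac Ij+\frac n\varepsilon\,\mathbb E\Big[\frac{w\,(r-o)(r-o)^\top}{\rho^2}\Big],\qquad o'=\frac{o+\mathbb E[wr/\rho]}{1+\mathbb E[w/\rho]}.$$
The integrands are taken to be zero where $w=0$.

Since $w>0$ implies $\rho\ge1/2$, this is a continuous map of a compact convex set into itself. Brouwer's theorem gives a fixed point $(o_j,\Sigma_j)$. For Theorem 1, hold $o_j=0$ and use only the map on $\Sigma$.

At the fixed point, the unit vector $v=\Sigma_j^{-1/2}(r-o_j)/\rho$ satisfies
$$\mathbb E[w\,vv^\top]=\frac\varepsilon n\Big(I-\frac1j\Sigma_j^{-1}\Big).\tag{3}$$
For Theorem 3 we also have $\mathbb E[wv]=0$. Taking traces in (3) gives $\mathbb Ew\le\varepsilon$. Since $w=1$ outside the ellipsoid,
$$\mu_j(o_j+\mathcal E(\Sigma_j))\ge1-\varepsilon.\tag{4}$$

**Step 2: mass in every direction.** Fix a unit vector $x$, and put $h_j=\sqrt{x^\top\Sigma_jx}$. Let
$$Y=\frac{v^\top\Sigma_j^{1/2}x}{h_j}=\frac{(r-o_j)^\top x}{\rho h_j}\in[-1,1].$$
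By (3), $\mathbb E[wY^2]=\varepsilon s_j$, where $s_j=\frac1n\big(1-\frac1{jh_j^2}\big)$. For $0<t<1$,
$$Y^2-t^2\le(1-t^2)\mathbf 1\{|Y|>t\},\qquad (Y+1)(Y-t)\le2(1-t)\mathbf 1\{Y>t\}.$$
Multiply by $w$ and integrate. Use $\mathbb Ew\le\varepsilon$ in both inequalities and $\mathbb E[wY]=0$ in the second. With $t_j=t(1-1/(2j))$, this gives, for Theorems 1 and 3 respectively,
$$\mu_j\big(|r^\top x|\ge t_jh_j\big)\ge\varepsilon\,\frac{s_j-t^2}{1-t^2},\qquad \mu_j\big((r-o_j)^\top x\ge t_jh_j\big)\ge\varepsilon\,\frac{s_j-t}{2(1-t)}.\tag{5}$$

**Step 3: compactness.** Choose $R$ with $\mu(\|r\|>R)<\varepsilon/(8n)$. The same bound holds for every $\mu_j$.

Suppose $h_j\ge2$, so that $s_j\ge3/(4n)$. Choose the sign of $x$ so that $o_j^\top x\ge0$, and take $t=1/(2n)$. Both lower bounds in (5) are then at least $\varepsilon/(8n)$. Hence $t_jh_j\le R$, and $h_j\le4nR$.

The matrices $\Sigma_j$ are therefore bounded. By (4), each ellipsoid meets the ball of radius $R$, so the centers are bounded too. Pass to a subsequence with $(o_j,\Sigma_j)\to(o,\Sigma)$.

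**Step 4: the limit.** The projections onto $B_j$ converge pointwise to the identity. The reverse Fatou lemma and (4) give $\mu(o+\mathcal E(\Sigma))\ge1-\varepsilon$.

Let $h=\sqrt{x^\top\Sigma x}$. If $h>0$, then $s_j\to1/n$, and the same lemma applied to (5) gives, respectively,
$$\mu\big(|r^\top x|\ge th\big)\ge\varepsilon\,\frac{1/n-t^2}{1-t^2},\qquad \mu\big((r-o)^\top x\ge th\big)\ge\varepsilon\,\frac{1/n-t}{2(1-t)}.$$
The first bound exceeds $\delta$ when $t^2<1/\kappa(\delta)$. The second exceeds $\delta$ when $t<1/\kappa(2\delta)$. In each case the relevant quantile is at least $th$. Letting $t$ increase to its limit proves the claim.

If $h=0$, Theorem 1 is immediate. For Theorem 3, $(r-o)^\top x=0$ has probability at least $1-\varepsilon>\delta$, so the quantile is nonnegative. ∎

### A.2 Essential Lemmas for Theorem 2

In this subsection and the proof of Theorem 2, $\Sigma_j$ denotes the iterates of Algorithm 1 and $\delta=\varepsilon/(10^4D)$. Define
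$$\mathcal Y=\{y:\mu(|a^\top y|>1)\le\delta\}.$$
This set is closed by Fatou's lemma, and it contains a neighborhood of the origin.

The first lemma uses the leave-one-out bound for leverage scores, as in Cohen et al. (2015).

**Lemma 1.** *With probability at least $1-(D+2)e^{-J/32}$,*
$$\mu(\mathcal E(\Sigma_0))\ge1-\varepsilon/2\qquad\text{and}\qquad y^\top\Sigma_0y\le JD^2N_0^2\quad\text{for all }y\in\mathcal Y.$$

*Proof.* **Coverage.** Take $N_0+1$ i.i.d. vectors from any law, and let $\Gamma=\sum_ia_ia_i^\top$. Then $\sum_iq_\Gamma(a_i)=\operatorname{rank}\Gamma\le D$, so at most $2D$ indices have $q_\Gamma(a_i)>1/2$. Every other index satisfies $a_ia_i^\top\preceq\Gamma-a_ia_i^\top$. By exchangeability, the ellipsoid of a batch of size $N_0$ has expected miscoverage at most $2D/(N_0+1)\le\varepsilon/80$.

Call a batch *accurate* if its miscoverage is at most $\varepsilon/10$. This has probability at least $7/8$. By Hoeffding's inequality, at least $3J/4$ batches in Step 1 are accurate, except with probability $e^{-J/32}$. A point outside $W$ is then missed by more than $J/4$ accurate batches. Markov's inequality gives $\mu(W^c)\le4\varepsilon/10$.

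Now condition on $W$. View the samples in Step 3 as $J$ batches from the law of $a\mathbf 1\{a\in W\}$. At least one is accurate for that law, except with probability $8^{-J}$. The matrix $\Sigma_0$ dominates the matrix of that batch, so $\mu(W\setminus\mathcal E(\Sigma_0))\le\varepsilon/10$. This proves the coverage claim.

**Width.** Fix $y\in\mathcal Y$. With probability at least $1-N_0\delta\ge7/8$, all samples in batch $i$ satisfy $|a^\top y|\le1$, and then $y^\top\Gamma_iy\le N_0$. At least $3J/4$ batches have this property, except with probability $e^{-J/32}$. Every point of $W$ lies in the ellipsoid of one of them. Hence $|a^\top y|\le\sqrt{N_0}$ on $W$.

For $R>0$, choose $y_1,\dots,y_D$ in the compact set $\mathcal Y_R=\{y\in\mathcal Y:\|y\|\le R\}$ to maximize $|\det(y_1,\dots,y_D)|$. This choice does not depend on the data. By Cramer's rule, every $y\in\mathcal Y_R$ is a combination of these vectors with coefficients in $[-1,1]$. So with probability at least $1-De^{-J/32}$,
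$$|a^\top y|\le D\sqrt{N_0}\qquad\text{for all }a\in W,\ y\in\mathcal Y_R .$$
These events decrease as $R$ grows, so the same probability bound holds for all of $\mathcal Y$. Summing squares over at most $JN_0$ points proves the width claim. ∎

The next lemma uses the determinant potential of online ellipsoidal rounding (see Woodruff and Yasuda, 2022). Repeated clipping to the previous ellipsoid also appears in private covariance estimation (Kamath et al., 2019).

**Lemma 2.** *Round $j$ makes at most $3D/\gamma$ updates. Conditionally on the earlier samples, with probability at least $1-e^{-0.9/\gamma}$,*
$$\mu\{a:\mathrm{clip}_j(a)\notin\mathcal E(\Sigma_{j+1})\}\le\varepsilon/16 .$$

*Proof.* The claims are trivial if $\Sigma_j=0$. Otherwise, work in the range of $\Sigma_j$, of dimension $D'\le D$, in coordinates where $\Sigma_j/2=I$. Each clipped vector then has squared norm at most $4$.

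An update multiplies the determinant by more than $1+\gamma$ and raises the trace by at most $4\gamma$. After $s$ updates, the arithmetic–geometric mean inequality gives
$$(1+\gamma)^s\le(1+4\gamma s/D')^{D'}\le(1+4\gamma s/D)^D .$$
We may assume $\gamma\le1/16$. Then $u=\gamma s/D$ satisfies $0.96u\le\log(1+4u)$, which forces $u<3$.

Let $X_t$ indicate an update at the $t$-th sample, and let $p_t$ be its conditional probability given the past. The clipping map is fixed during the round and $\Sigma$ only grows. If the final miscoverage exceeds $\varepsilon/16$, then so does every $p_t$. On that event,
$$\prod_{t=1}^N\frac{2^{-X_t}}{1-p_t/2}\ \ge\ 2^{-3D/\gamma}e^{N\varepsilon/32}\ \ge\ e^{0.9/\gamma}.$$
The product has expectation one, so Markov's inequality finishes the proof. ∎

The last lemma gives uniformity over directions with no dependence on the dimension. It uses the Gaussian perturbation method of Langford and Shawe-Taylor (2002).

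**Lemma 3.** *Let $u,u_1,\dots,u_N$ be i.i.d. in a Euclidean unit ball, with $N\ge2$. For $\beta'\in(0,1)$, put $\Lambda=5+2\log(1/\beta')+18\log^2(2N)$. With probability at least $1-\beta'$, every $v$ with $\mathbb P(|u^\top v|>1)\le\delta$ and every $S\subseteq\{1,\dots,N\}$ satisfy*
$$\sum_{i\in S}(u_i^\top v)^2\le9|S|+(4N\delta+\Lambda)\|v\|^2 .$$

*Proof.* Let $H=\sqrt{2\log(2N)}$ and $f_g(u)=\mathbf 1\{|u^\top g|>2H\}$. Put
$$F(g)=\sum_{i=1}^Nf_g(u_i)-2N\,\mathbb Ef_g(u).$$
For fixed $g$, we have $\mathbb Ee^{F(g)}\le1$. By Fubini's theorem and Markov's inequality, $\mathbb E_{g\sim\mathcal N(0,I)}e^{F(g)}\le1/\beta'$ with probability at least $1-\beta'$. On that event, a change of measure and Jensen's inequality give, for every $g_0$,
$$\mathbb E_{g\sim\mathcal N(g_0,I)}F(g)\le\|g_0\|^2/2+\log(1/\beta').\tag{6}$$

Fix $v$ as in the statement and $\tau\ge3$, and take $g_0=3Hv/\tau$. For $\|u\|\le1$, the event $|u^\top(g-g_0)|>H$ has probability at most $1/N$. Therefore $\mathbb E_gf_g(u)\ge1/2$ when $|u^\top v|>\tau$, and $\mathbb E_gf_g(u)\le1/N$ when $|u^\top v|\le1$. Substituting into (6) yields
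$$\#\{i:|u_i^\top v|>\tau\}\le4N\delta+4+2\log(1/\beta')+18\log(2N)\frac{\|v\|^2}{\tau^2}.\tag{7}$$

Finally,
$$\sum_{i\in S}(u_i^\top v)^2=\int_0^{\|v\|}2\tau\,\#\{i\in S:|u_i^\top v|>\tau\}\,d\tau .$$
The range $\tau\le3$ contributes at most $9|S|$. The range $\tau\le\|v\|/\sqrt N$ contributes at most $\|v\|^2$. By (7), the rest contributes at most
$$\big(4N\delta+4+2\log(1/\beta')+18\log(2N)\log N\big)\|v\|^2 .$$
Adding the three bounds proves the lemma. ∎

### A.3 Proof for Theorem 2 and Corollary 1

*Proof of Theorem 2.* The algorithm uses $T=2J(N_0+N)=O(D\ell^3/\varepsilon)$ samples. Screening takes $O(J^2N_0D^2)$ operations, which is $O(TD^2)$. Refinement takes $O(D^2)$ operations per sample, using rank-one updates of the inverse on the range of $\Sigma_0$.

Given the past, the clipped samples of round $j$ are i.i.d. They have the form $\bar a=(2\Sigma_j)^{1/2}u$ with $\|u\|\le1$. Apply Lemma 3 to these vectors $u$ in each round, with $\beta'=\beta/(8J)$.

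Each of $\log N$, $\log(1/\beta')$ and $\log(JD^2N_0^2)$ is $O(\ell+\log C)$. A sufficiently large $C$ therefore ensures
$$\gamma\Lambda\le1/16,\qquad (3/4)^JJD^2N_0^2\le D,$$
and
$$(D+2)e^{-J/32}+2J\big(e^{-0.9/\gamma}+\beta'\big)\le\beta .$$
So with probability at least $1-\beta$, the conclusion of Lemma 1 holds and those of Lemmas 2 and 3 hold in every round. We work on this event.

**Width.** Fix $y\in\mathcal Y$, and let $Z_j=y^\top\Sigma_jy$. The vector $v=(2\Sigma_j)^{1/2}y$ has $\|v\|^2=2Z_j$. Also $|u^\top v|=|\bar a^\top y|\le|a^\top y|$, so $v$ satisfies the hypothesis of Lemma 3.

Let $S$ be the set of updates in round $j$. We have $\gamma|S|\le3D$ by Lemma 2, and $\gamma N\delta\le97/10^4<1/64$. Thus
$$Z_{j+1}\le\tfrac12Z_j+9\gamma|S|+2\gamma(4N\delta+\Lambda)Z_j\le\tfrac34Z_j+27D .$$
By Lemma 1, $Z_j\le109D$ for $j>J$. Hence $y^\top\hat\Sigma y\le218D$ for every $y\in\mathcal Y$.

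For an arbitrary $y$, we have $y/w\in\mathcal Y$ whenever $w>Q_\delta(|a^\top y|)$. Letting $w$ decrease to this quantile proves the width bound.

**Coverage.** Fix $a\in\mathcal E(\Sigma_0)$, and write $q_j=q_{\Sigma_j}(a)$. Since $\Sigma_{j+1}\succeq\Sigma_j/2$, we always have $q_{j+1}\le2q_j$.

Call round $j$ *bad for $a$* if $\mathrm{clip}_j(a)\notin\mathcal E(\Sigma_{j+1})$. Let $B(a)$ be the number of bad rounds. If round $j$ is not bad, then $q_{j+1}\le\max\{1,q_j/2\}$.

Let $L_j$ be the least nonnegative integer with $q_j\le2^{L_j}$. Then $L_0=0$. A bad round raises $L_j$ by at most one, and every other round gives $L_{j+1}\le\max\{0,L_j-1\}$. So $L_{j+1}>0$ only if round $j$ is bad or strictly decreases $L_j$. There are at most $B(a)$ strict decreases. Hence at most $2B(a)$ of the ellipsoids $\mathcal E(\Sigma_j)$ miss $a$.

If at least $J/2$ of the last $J$ ellipsoids contain $a$, then $\hat\Sigma\succeq aa^\top$. Therefore $a\notin\mathcal E(\hat\Sigma)$ implies $B(a)>J/4$. Lemma 2 gives $\int B\,d\mu\le J\varepsilon/8$, so these points have mass at most $\varepsilon/2$. The points outside $\mathcal E(\Sigma_0)$ have mass at most $\varepsilon/2$ by Lemma 1. ∎

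*Proof of Corollary 1.* Apply Theorem 2 with $D=n+1$ and miscoverage $\varepsilon/2$. Its tail probability is then $5\delta$. The conditional coverage at $z$ is at least $1-\varepsilon/2-\delta\ge1-\varepsilon$, which also gives $V_\varepsilon(z)\le\mathrm{OPT}(\mathcal U(z))$.

Suppose $\mathbb P(|c^\top x-t|>w\mid z)\le2\delta$, and let $y=(x,\hat f(z)^\top x-t)$. The total variation hypothesis gives $\mu(|(r,1)^\top y|>w)\le3\delta$. By Theorem 2,
$$\sup_{c\in\mathcal U(z)}c^\top x\le t+15\sqrt{n+1}\,w .$$
For the first bound, take $[t-w,t+w]=[-Q_\delta(-c^\top x\mid z),\,Q_\delta(c^\top x\mid z)]$. For nonnegative costs and $x\in X$, take $[t-w,t+w]=[0,Q_\delta(c^\top x\mid z)]$. Minimizing over $x\in X$ finishes the proof. ∎

### A.4 Proof for Propositions 1, 2 and 3

*Proof of Proposition 1.* Choose $\varepsilon'$ with $\varepsilon<\varepsilon'\le\min\{1,M\delta\}$. Put mass $\varepsilon'/M$ on each $u_i$ and the rest at the origin. A covering set contains some $u_i$, which gives the first inequality. The event $|r^\top u_i|>\rho$ occurs only at $r=u_i$, so it has probability at most $\delta$. ∎

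*Proof of Proposition 2.* Join the source to the sink by $p$ consecutive layers, each with $p$ parallel edges. Index the layers, and the edges within each layer, by $\mathbb F_p$. Add a direct source–sink edge of deterministic cost $p-1$.

A polynomial $P$ over $\mathbb F_p$ of degree less than $k$ defines a path that uses edge $P(i)$ in layer $i$. Two distinct such paths share at most $k-1$ edges; this is the design of Nisan and Wigderson (1994).

With probability $2\varepsilon$, choose $P$ uniformly, give its edges cost $1$, and give the other layered edges cost $0$. Otherwise, give all layered edges cost $0$.

A covering set contains the scenario of some polynomial $P$. Keep only the path of $P$ and the direct edge. In that scenario, sending a fraction $\theta$ of the flow along the path costs $p-1+\theta$. Hence $\mathrm{OPT}(\mathcal U)\ge p-1$. If the direct edge costs $p-1$ throughout $\mathcal U$, then $\theta=0$ is the unique robust solution.

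The path of $P$ costs more than $k-1$ only in its own scenario, which has probability $2\varepsilon/p^k\le\delta$. Hence $V_\delta\le k-1$. ∎

*Proof of Proposition 3.* Draw independent standard Gaussian vectors $v_1,\dots,v_{n-1}\in\mathbb R^n$. Let $\mu$ put mass $2\varepsilon/(n-1)$ on each and the rest at the origin. When the procedure succeeds, $\mathcal U$ spans a proper subspace.

Condition on the sampled indices, the observed vectors and the procedure's randomness. The unobserved $v_i$ are still Gaussian, so almost surely none lies in a proper subspace determined by this information. Success therefore requires observing at least $(n-1)/2$ of the $v_i$.

The expected number of nonzero samples is $2\varepsilon T$. Markov's inequality gives $1/2\le4\varepsilon T/(n-1)$. ∎

## Appendix B: Supplementary for Section 4

Theorem 3 was proved in Appendix A.1.

*Proof of Proposition 4.* Let $h(x)=\sup_{r\in\mathcal U}r^\top x$ and $g=(K-1)o$. Inequality (2) becomes
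$$h(x)\le K\,Q_\delta(r^\top x)-g^\top x.\tag{8}$$

(a) Choose $\varepsilon'$ with $\varepsilon<\varepsilon'<\min\{1,2n\delta\}$. Put mass $\varepsilon'/(2n)$ on each of $\pm e_1,\dots,\pm e_n$ and the rest at the origin. Then $Q_\delta(\pm r_i)\le0$.

Adding (8) for $x=e_i$ and $x=-e_i$ gives $h(e_i)+h(-e_i)\le0$ for all $i$. So $\mathcal U$ is a single point. No point has mass at least $1-\varepsilon$, which is a contradiction.

(b) Let $M=\lfloor e^{s/16}\rfloor$. There are unit vectors $u_1,\dots,u_M\in\mathbb R^s$ with $|u_j^\top u_l|\le1/2$ for $j\ne l$. Indeed, normalized random sign vectors fail this condition with probability at most $M(M-1)e^{-s/8}<1$.

Split the coordinates into $k$ blocks of size $s+1$, leaving any remaining coordinates equal to zero. In each block, place the $2M$ atoms $(1,\pm u_j)$, with zeros outside that block. Give each atom mass $2\varepsilon/(kM)\le\delta$, and put the remaining mass $1-4\varepsilon$ at the origin.

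A covering set misses at most $kM/2$ of these atoms. So there is a set $I$ of at least $k/2$ blocks in each of which $\mathcal U$ contains both atoms of some pair $(1,\pm u_j)$.

For such a pair in block $i$, let $x_\pm=(-1/2,\pm u_j)$ in that block and zero elsewhere. Then $h(x_\pm)\ge1/2$. Only one atom has $r^\top x_\pm>0$, so $Q_\delta(r^\top x_\pm)\le0$. Adding (8) for $x_+$ and $x_-$ gives $g_i\ge1$, where $g_i$ is the first coordinate of $g$ in block $i$.

Finally, let $x$ equal $1$ in the first coordinate of each block in $I$, and $0$ elsewhere. Then $h(x)\ge1$ and $Q_\delta(r^\top x)\le1$. Inequality (8) gives
$$K\ge1+\sum_{i\in I}g_i\ge1+k/2 .\qquad∎$$
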